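# The Limits of Local Bound-Agnosticity for Communicating Session Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far $k$-exhaustivity makes the behaviour of communicating session automata (CSA) independent of channel bounds. Lange and Yoshida state that, in output and input bound independent systems, $k$-exhaustivity characterises *local bound-agnosticity*: each participant behaves in the same way, up to weak bisimilarity, under all bounds $n\ge k$. We show that this is false. A directed system that can always terminate is locally bound-agnostic for some $k$ only if it is finite-state. We then locate the limit of the statement: (*i*) under the same independence assumptions, it holds with *fair testing* in place of weak bisimilarity; and (*ii*) for every equivalence between branching bisimilarity and one of readiness, simulation or impossible futures, it is *undecidable* whether a given participant behaves equivalently under all bounds, even in directed, 1-multiparty compatible systems with five participants. For readiness and simulation, the question remains undecidable when asked of all participants together. For weak bisimilarity, we show that the latter question is decidable, for a given $k$ and bound independent systems.

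## 1 Introduction

Communicating automata [2] exchange messages over unbounded FIFO channels, whereas the programs they describe often run with buffers of fixed capacity. Lange and Yoshida [10] relate the two settings for *communicating session automata* (CSA), the deterministic automata without mixed states that underlie multiparty session types. Their condition, *$k$-multiparty compatibility* ($k$-MC), is checked on the executions in which no channel holds more than $k$ messages.

They state two guarantees, both for systems that satisfy bound independence conditions called $k$-OBI and IBI. The first is that $k$-MC implies safety with unbounded channels. The second concerns *$k$-exhaustivity*, the part of $k$-MC which says that no send is blocked for ever. It is stated to hold exactly when the system is *locally bound-agnostic*, i.e., when the view of each participant is the same, up to weak bisimilarity, under all bounds $n\ge k$ [10, Theorem 3 and Corollary 1].

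The second guarantee would allow a branching-time analysis of a participant to be carried out for one capacity and reused for all larger ones. This paper asks for which notions of behaviour such a guarantee is possible. Example 1 shows that weak bisimilarity is not among them.

**Example 1.** A producer $\mathtt p$ sends a list to a consumer $\mathtt q$:
$$M_{\mathtt p}:\ (\mathtt{pq}!a)^*\cdot\mathtt{pq}!b \qquad\qquad M_{\mathtt q}:\ (\mathtt{pq}?a)^*\cdot \mathtt{pq}?b .$$
The system is directed, hence bound independent, and it is $k$-MC for every $k$. Under bound $k+1$, the producer can enqueue $a^{k+1}$ before the consumer moves. The consumer is then unable to receive $a^jb$ for any $j\le k$. Under bound $k$, some such sequence remains possible in every configuration reached before the consumer moves. The two views of $\mathtt q$ are therefore not weakly bisimilar, for any $k$. This contradicts [10, Theorem 3(2)].

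A larger bound changes *when* choices are resolved. A sender that runs ahead resolves them earlier, and a receiver that falls behind resolves them later. We show that fair tests cannot detect either effect: for $k$-OBI and IBI systems, $k$-exhaustivity is equivalent to bound-agnosticity up to fair testing (Theorem 1).

Our main result is that this cannot be improved to readiness, simulation or impossible futures, even by strengthening $k$-exhaustivity. For these equivalences, and all finer ones up to branching bisimilarity, *no decidable condition* characterises the bound-agnostic participants (Theorem 2 and Corollary 1). This holds for directed 1-MC systems, and for a participant that performs only four actions.

Finally, we study the original notion. Among directed systems that can always terminate, it admits exactly the finite-state ones (Theorem 3). It cannot be checked by comparing bounds $k$ and $k+1$, contrary to [10, Corollary 1]. It is nevertheless decidable for $k$-OBI and IBI systems (Theorem 4), although the same question about a single participant is not. Table 1 summarises the results. None of them contradicts the safety theorem of [10].

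**Table 1.** Are the views under all bounds $n\ge k$ equivalent, in a $k$-OBI, IBI and $k$-MC system? A system is *terminable* if it can always terminate with empty channels.

| Equivalence | One given participant | All participants |
|---|---|---|
| traces, failures, fair testing | always | always |
| readiness, simulation | undecidable | undecidable |
| impossible futures | undecidable | if terminable, only when finite-state |
| weak bisimilarity | undecidable | decidable; if terminable, only when finite-state |

*Synopsis.* Section 2 recalls CSA and the equivalences we use. Section 3 gives the characterisation by fair testing, and Section 4 the undecidability result. Section 5 treats weak bisimilarity. Sections 6 and 7 discuss related work and open questions. All proofs are in the appendices.

## 2 Communicating Automata and Local Views

We follow the definitions of [10]. Fix finite sets of participants and of messages, the latter written $\Sigma$. There is one channel $\mathtt{pq}$ for each pair of distinct participants. The *send* $\mathtt{pq}!a$ is an action of $\mathtt p$, and the *receive* $\mathtt{pq}?a$ is an action of $\mathtt q$.

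A *system* $S$ gives each participant $\mathtt p$ a finite deterministic automaton $M_{\mathtt p}$ over its actions. Each state is *final* (it has no transition), *sending* (it has only sends) or *receiving* (it has only receives). A *configuration* consists of a state of each automaton and a word for each channel. In the initial configuration $s_0$, all channels are empty.

Let $1\le n\le\infty$. A send offered by the current local state is *$n$-enabled* if its channel holds fewer than $n$ messages, and it appends its message. A receive offered by the current local state is $n$-enabled if its message is at the head of its channel, and it removes that message.

An *$n$-execution* is a finite sequence of actions, each $n$-enabled in turn. It starts from $s_0$ unless we say otherwise. An *execution* is an $\infty$-execution. We write $RS_n$ for the configurations reached by $n$-executions, and $TS_n$ for the transition system on $RS_n$. The *history* $\pi_{\mathtt p}(\phi)$ is the subsequence of the actions of $\mathtt p$ in $\phi$. The letter $k$ always denotes a finite bound.

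**Definition 1 ([10]).** A system is:

- *$k$-OBI* if, in each $s\in RS_k$, whenever one send of $\mathtt p$ is $k$-enabled, so are all the transitions from its local state;
- *IBI* if no participant has two distinct enabled receives in any $s\in RS_\infty$;
- *$k$-exhaustive* if, for each $s\in RS_k$ and each send $\ell$ from the local state of a participant $\mathtt p$, there is a $k$-execution $\phi\ell$ from $s$ with $\pi_{\mathtt p}(\phi)=\epsilon$;
- *$k$-safe* if, from each $s\in RS_k$, every message at the head of a channel is received in some $k$-execution, and every participant in a receiving state moves in some $k$-execution;
- *$k$-MC* if it is $k$-exhaustive and $k$-safe.

A system is *directed* if the transitions from any one state all use the same channel. Directed systems are IBI, and $k$-OBI for every $k$. A system is *finite-state* if $RS_\infty$ is finite. We call it *terminable* if every $s\in RS_\infty$ can reach a configuration in which all automata are final and all channels are empty.

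**Definition 2 (View).** The *view* $V_n^{\mathtt p}$ is $TS_n$ with all actions of participants other than $\mathtt p$ relabelled by the silent action $\tau$.

We use standard equivalences [6, 14, 17]. Write $s\overset{\sigma}{\Rightarrow}t$ if the visible actions of some path from $s$ to $t$ spell $\sigma$. Let $Tr(s)$ be the set of such $\sigma$, and $In(s)$ the set of single actions in $Tr(s)$. A pair $(\sigma,X)$ is a

- *failure* if $s_0\overset{\sigma}{\Rightarrow}s$ for some $s$ with $In(s)\cap X=\emptyset$, where $X$ is a set of actions;
- *ready pair* if $s_0\overset{\sigma}{\Rightarrow}s$ for some $s$ with $In(s)=X$;
- *impossible future* if $s_0\overset{\sigma}{\Rightarrow}s$ for some $s$ with $Tr(s)\cap X=\emptyset$, where $X$ is a set of words.

Equality of these sets of pairs defines *failure*, *readiness* and *impossible futures* equivalence.

A *simulation* is a relation $R$ such that $sRt$ and $s\overset{\sigma}{\Rightarrow}s'$ imply $t\overset{\sigma}{\Rightarrow}t'$ for some $t'$ with $s'Rt'$. *Simulation equivalence* asks for a simulation in each direction, relating the initial states. *Weak bisimilarity* ($\approx$) asks for one whose inverse is also a simulation. The finer *branching bisimilarity* asks for a symmetric relation $R$ with the following property. If $sRt$ and $s\xrightarrow{\lambda}s'$, then either $\lambda=\tau$ and $s'Rt$, or $t\overset{\epsilon}{\Rightarrow}t''\xrightarrow{\lambda}t'$ with $sRt''$ and $s'Rt'$.

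A *test* $T$ is a transition system with a set of successful states. The product $V\|T$ synchronises visible actions and interleaves silent ones. The view $V$ *passes* $T$ if every reachable state of $V\|T$ can reach a state whose second component is successful. Views are *fair testing equivalent* if they pass the same tests.

**Definition 3 (Agnosticity).** Let $\equiv$ be an equivalence. Participant $\mathtt p$ is *$\equiv$-agnostic for $k$* if $V_n^{\mathtt p}\equiv V_k^{\mathtt p}$ for all finite $n\ge k$. A system is $\equiv$-agnostic for $k$ if all its participants are.

Local bound-agnosticity [10, § 3.2] is $\approx$-agnosticity of the system.

## 3 Bound-Agnosticity up to Fair Testing

The proof of [10, Theorem 3(2)] compares each configuration of $TS_k$ with the same configuration in $TS_{k+1}$. This shows that they have the same local traces. A bisimulation, however, must also match the configurations outside $RS_k$, and Example 1 shows that these may have no partner. Fair testing does not require such a matching.

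**Theorem 1.** *Let $S$ be $k$-OBI and IBI. The following are equivalent.*

1. *$S$ is $k$-exhaustive.*
2. *$V_n^{\mathtt p}$ and $V_k^{\mathtt p}$ are fair testing equivalent for all $\mathtt p$ and all $k\le n\le\infty$.*
3. *$S$ is agnostic for $k$ with respect to failure equivalence.*

To prove that (1) implies (2), we take a run under bound $n$ after which a test cannot succeed. We replay as much of it under bound $k$ as the test permits. Bound independence prevents the participants that are left behind from departing from that run, so the test still cannot succeed.

**Example 2.** Theorem 1 does not extend to equivalences that detect divergence. Consider the directed 1-MC system
$$M_{\mathtt p}:\ \mathtt{qp}?a\cdot\mathtt{qp}?a\qquad M_{\mathtt q}:\ \mathtt{qp}!a\cdot\mathtt{qp}!a\cdot(\mathtt{qr}!b)^\omega\qquad M_{\mathtt r}:\ (\mathtt{qr}?b)^\omega .$$
There is an infinite silent path from $s_0$ in $V_2^{\mathtt p}$, but not in $V_1^{\mathtt p}$.

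## 4 Undecidability Beyond Fair Testing

We reduce from Post's correspondence problem. An *instance* $I$ is a pair of non-erasing morphisms $g_1,g_2:\Gamma^*\to\{0,1\}^*$. A *solution* is a word $u\ne\epsilon$ with $g_1(u)=g_2(u)$, and its *size* is $|g_1(u)|$. It is undecidable whether an instance has a solution [13].

### 4.1 The Construction

The system $S_I$ has two *sources* $\mathtt p$ and $\mathtt q$, a *checker* $\mathtt r$, a *logger* $\mathtt l$ and an *observer* $\mathtt o$. The last two do not depend on $I$:
$$M_{\mathtt o}:\ (\mathtt{or}!1+\mathtt{or}!2+\mathtt{or}!\mathit{any})\cdot\mathtt{po}?\mathit{done}\cdot\mathtt{qo}?\mathit{done}\cdot(\mathtt{ro}?\mathit{yes}_1+\mathtt{ro}?\mathit{yes}_2+\mathtt{ro}?\mathit{no})$$
$$M_{\mathtt l}:\ \mathtt{rl}?1+\mathtt{rl}?2 .$$

*Sources.* The *letters* of $\mathtt p$ are those of $\Gamma$, and the letters of $\mathtt q$ are $0$ and $1$. There are four *markers*: $\#$ and the *overrides* $e_0,e_1,e_2$. From its initial state, which we call its *main* state, a source $\mathtt x$ may

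- send a letter to $\mathtt r$ and stay in the main state;
- send $\mathit{pause}$ to $\mathtt r$, receive $\mathit{go}$ from $\mathtt r$, and return to the main state; or
- send a marker to $\mathtt r$, send $\mathit{done}$ to $\mathtt o$, and stop.

A source is *closed* once it has sent a marker. Suppose that, ignoring pauses, $\mathtt p$ sends $u\,e$ and $\mathtt q$ sends $v\,e'$ to the checker, where $e$ and $e'$ are markers. Define
$$J=\begin{cases}\{i\}\setminus\{0\} & \text{if } e=e_i, \text{ or if } e=\# \text{ and } e'=e_i,\\ \{\,j\in\{1,2\} : u\neq\epsilon \text{ and } g_j(u)=v\,\} & \text{if } e=e'=\#.\end{cases}$$
Overrides can produce every proper subset of $\{1,2\}$. Only a solution of $I$ produces $J=\{1,2\}$.

*Checker.* The checker receives the observer's request and then sends $\mathtt{rl}!j$. Here $j$ is the number requested, or either number if the request was $\mathit{any}$. We say that $\mathtt r$ *starts* with this send.

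It then alternately reads a letter $a$ from $\mathtt p$ and $|g_j(a)|$ letters from $\mathtt q$, which it compares with $g_j(a)$. A mismatch is recorded but does not change the order of reading. On reading $\mathit{pause}$, it replies $\mathit{go}$ and repeats the read. After reading one source's marker, it reads only from the other source, up to that source's marker. Each reading state accepts every message of the source concerned.

Finite memory suffices to determine whether $j\in J$. The checker ends by sending its *verdict* to $\mathtt o$: $\mathit{yes}_j$ if $j\in J$, and $\mathit{no}$ otherwise.

### 4.2 Undecidability of Agnosticity

**Theorem 2.** *The system $S_I$ is directed, terminable and 1-MC. For every $1\le n\le\infty$:*

1. *If $I$ has no solution of size less than $n$, then $V_n^{\mathtt o}$ and $V_1^{\mathtt o}$ are branching bisimilar.*
2. *Otherwise, $V_n^{\mathtt o}$ and $V_1^{\mathtt o}$ differ with respect to each of readiness, simulation and impossible futures.*
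3. *For $\mathtt x\neq\mathtt o$, the views $V_n^{\mathtt x}$ and $V_1^{\mathtt x}$ are readiness equivalent and simulation equivalent.*

Each execution tests only one of the two morphisms. If a solution fits into the channels, however, it can be stored there before $j$ is chosen, and both tests are then certain to succeed. No trace reveals this, but the branching structure does. Overrides and pauses let bound 1 imitate every *other* commitment that the sources can make under bound $n$.

Call an equivalence *strong* if it contains branching bisimilarity and is contained in at least one of readiness, simulation and impossible futures equivalence. Besides these four, examples include possible futures, ready simulation, coupled similarity and weak bisimilarity.

**Corollary 1.** *The following hold for directed, terminable, 1-MC systems with five participants.*

1. *For every strong equivalence $\equiv$, it is undecidable whether a given participant $\mathtt o$ is $\equiv$-agnostic for 1, and whether $V_1^{\mathtt o}\equiv V_\infty^{\mathtt o}$. No computable function of the system bounds the least $n$ with $V_n^{\mathtt o}\not\equiv V_1^{\mathtt o}$, when there is one.*
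2. *For readiness and for simulation equivalence, it is undecidable whether the system is agnostic for 1.*

## 5 Bound-Agnosticity up to Bisimilarity

We return to the definition of [10], which requires weakly bisimilar views for *all* participants. This includes the receiver of each channel, whose future depends on the messages pending there. Under the assumptions below, Example 1 is typical.

**Theorem 3.** *Let $S$ be $k$-OBI, IBI and terminable. If $S$ is agnostic for $k$ with respect to impossible futures, then in every reachable configuration each channel holds fewer than $|RS_k|$ messages. In particular, a directed terminable system is locally bound-agnostic for some $k$ if and only if it is finite-state.*

According to [10, Corollary 1], agreement of all views under bounds $k$ and $k+1$ implies local bound-agnosticity. This fails even for finite-state systems.

**Example 3.** Let $m=k+2$ and consider the directed 1-MC system
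$$M_{\mathtt o}:\ \mathtt{or}!\mathit{go}\cdot(\mathtt{po}?b+\mathtt{po}?c)\qquad M_{\mathtt r}:\ \mathtt{or}?\mathit{go}\cdot(\mathtt{pr}?a)^m\qquad M_{\mathtt p}:\ (\mathtt{pr}!a)^m\cdot(\mathtt{po}!b+\mathtt{po}!c).$$
Under every bound, the views of $\mathtt p$ and $\mathtt r$ are weakly bisimilar to their own automata. For $n<m$, participant $\mathtt p$ cannot choose before $\mathtt o$ moves, so $V_n^{\mathtt o}\approx \mathtt{or}!\mathit{go}.(\tau.\mathtt{po}?b+\tau.\mathtt{po}?c)$. For $n\ge m$ it can, and $(\epsilon,\{\mathtt{or}!\mathit{go}\cdot\mathtt{po}?b\})$ becomes an impossible future.

Corollary 1(2) cannot be extended to weak bisimilarity.

**Theorem 4.** *Given $k$ and a system that is $k$-OBI and IBI, it is decidable whether the system is locally bound-agnostic for $k$.*

In a locally bound-agnostic system, a channel can grow arbitrarily long only if its content is ultimately periodic, apart from a short suffix. Channels then behave as counters, and the question reduces to Presburger arithmetic.

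## 6 Related Work

*Changing channel bounds.* Independence of buffer capacity is known as slack elasticity [11], and our commutation arguments are in the tradition of Kahn [9]. The rescheduling property behind Theorem 1 is due to Lange and Yoshida [10]. We reprove it as Lemma 4 so as not to rely on the statements we correct. Stutz and Zufferey [15] give a counterexample to a different statement of [10], concerning synchronisability.

The closest negative result is by Finkel and Lozes [5]. They refute cutoff theorems for synchronizability and for the stability property of [1], and prove that peer-to-peer synchronizability is undecidable. They compare send traces, in systems that have races and simulate an unrestricted FIFO automaton. Our systems are race-free and 1-MC, and their local traces and failures are the same under all bounds. Our overrides adapt their idea of adding behaviours that hide every difference but one.

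Storing a candidate solution of Post's problem in two buffers is also an established idea, used for example for buffered simulation games [7]. Cécé and Finkel [3] show that CTL is undecidable for half-duplex systems. Neither result compares the behaviours of one system under different bounds.

*Behavioural equivalences and verification.* Valmari and Vogler [16] prove that suitable stubborn set reductions preserve fair testing. Theorem 1 is an analogue in which the reduction is a channel bound. Theorem 4 uses the criterion of Jančar, Kučera and Mayr [8] for bisimilarity with a finite system. It also recovers channel contents from a rescheduled execution with a finite automaton, as Di Giusto et al. [4] do for regular safety properties.

## 7 Conclusions

In bound independent systems, $k$-exhaustivity says exactly that no fair test of a participant can detect an increase of the bound. For readiness, simulation, impossible futures and bisimilarity, agnosticity of a participant is undecidable even under 1-MC.

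We leave open the complexity of the problem in Theorem 4, and whether fewer than five participants suffice for Corollary 1. Theorem 1 derives $k$-exhaustivity from agreement under all bounds $n\ge k$. We have not settled whether agreement under $k$ and $k+1$ alone suffices, as stated in [10, Theorem 3(1)].

## A Proofs for Section 3 (fair testing)

Let $\phi$ and $\psi$ be executions from the same configuration. Write $\phi\sqsubseteq\psi$ if $\pi_{\mathtt p}(\phi)$ is a prefix of $\pi_{\mathtt p}(\psi)$ for every $\mathtt p$. Call them *compatible* if, for every $\mathtt p$, one of the two histories is a prefix of the other. By determinism, executions with the same histories reach the same configuration.

**Lemma 1.** *If $\phi\sqsubseteq\psi$ and $\pi_{\mathtt p}(\phi)=\pi_{\mathtt p}(\psi)$, then every action of $\mathtt p$ that is $n$-enabled after $\phi$ is $n$-enabled after $\psi$.*

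*Proof.* The local state of $\mathtt p$ is the same in both cases. After $\psi$, the contents of its incoming channels extend those after $\phi$, and its outgoing channels are no longer. ∎

**Lemma 2.** *If $\phi$ and $\psi$ are compatible $n$-executions from $s$, there is an $n$-execution $\phi\phi'$ from $s$ in which each participant has the longer of its two histories.*

*Proof.* We use induction on $|\psi|$, the empty case being trivial. Let $\psi=\psi'\ell$, where $\ell$ is an action of $\mathtt p$, and let $\chi$ be the execution obtained for $\phi$ and $\psi'$. If $\pi_{\mathtt p}(\psi)$ is a prefix of $\pi_{\mathtt p}(\phi)$, keep $\chi$. Otherwise $\psi'\sqsubseteq\chi$ and $\pi_{\mathtt p}(\psi')=\pi_{\mathtt p}(\chi)$, so Lemma 1 lets us append $\ell$. ∎

Fix an execution $\phi$, and let $\psi$ be compatible with it. Participant $\mathtt p$ *lags* in $\psi$ if $\pi_{\mathtt p}(\psi)$ is a proper prefix of $\pi_{\mathtt p}(\phi)$. The *progress* of $\psi$ is $\sum_{\mathtt p}\min(|\pi_{\mathtt p}(\psi)|,|\pi_{\mathtt p}(\phi)|)$, which is at most $|\phi|$.

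**Lemma 3.** *Let $S$ be $k$-OBI and IBI, and let $\phi$ be an execution from $s\in RS_k$. Let $\psi\psi'$ be a $k$-execution from $s$ with $\psi$ compatible with $\phi$. Suppose that some participant lagging in $\psi$ acts in $\psi'$. Then there are a prefix $\chi$ of $\psi'$ and an action $\ell$ of a lagging participant such that $\psi\chi\ell$ is a $k$-execution, is compatible with $\phi$, and has greater progress than $\psi$.*

*Proof.* Let $\ell'$ be the first action in $\psi'$ of a lagging participant, say $\mathtt p$, and let $\chi$ be the part of $\psi'$ before it. Then $\psi\chi$ is compatible with $\phi$. Let $\ell$ be the action that follows $\pi_{\mathtt p}(\psi)$ in $\pi_{\mathtt p}(\phi)$. It suffices to show that $\ell$ is $k$-enabled after $\psi\chi$.

Both $\ell$ and $\ell'$ leave the same local state. If that state is sending, the claim follows from $k$-OBI. If it is receiving, Lemma 2 gives an execution $\psi\chi\chi'\ell$ with $\pi_{\mathtt p}(\chi')=\epsilon$. By Lemma 1, $\ell'$ is still enabled after $\psi\chi\chi'$, so IBI gives $\ell=\ell'$. ∎

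**Lemma 4 (cf. [10]).** *Let $S$ be $k$-OBI, IBI and $k$-exhaustive. For every execution $\phi$ from $s\in RS_k$, there is a $k$-execution $\psi$ from $s$ with $\phi\sqsubseteq\psi$.*

*Proof.* Among the $k$-executions from $s$ compatible with $\phi$, choose $\psi$ of maximal progress. By Lemma 3, no lagging participant acts in any $k$-execution that continues $\psi$.

Suppose $\phi\not\sqsubseteq\psi$. Let $\phi_0\ell$ be the shortest prefix of $\phi$ with $\phi_0\ell\not\sqsubseteq\psi$, where $\ell$ is an action of $\mathtt p$. Then $\mathtt p$ lags, $\phi_0\sqsubseteq\psi$, and $\pi_{\mathtt p}(\phi_0)=\pi_{\mathtt p}(\psi)$. If $\ell$ is a receive, it is enabled after $\psi$ by Lemma 1. If it is a send, $k$-exhaustivity gives a continuation of $\psi$ containing it. Both cases are contradictions. ∎

**Proof of Theorem 1.** **(1)⇒(2).** Suppose that $V_n^{\mathtt p}$ passes $T$, and let $(s,t)$ be reachable in $V_k^{\mathtt p}\|T$. It is also reachable in $V_n^{\mathtt p}\|T$. Hence some $\sigma\in Tr(s)$ in $V_n^{\mathtt p}$ takes $t$ to success. By Lemma 4, $\sigma\in Tr(s)$ in $V_k^{\mathtt p}$ as well. So $V_k^{\mathtt p}$ passes $T$.

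Conversely, suppose that success is unreachable from a reachable state $(s,t)$ of $V_n^{\mathtt p}\|T$. Let $\phi$ be the $n$-execution underlying a path to $(s,t)$, and let $\sigma=\pi_{\mathtt p}(\phi)$. Let $\Psi$ be the set of $k$-executions $\psi$, compatible with $\phi$, such that $\pi_{\mathtt p}(\psi)=\sigma\rho$ for some $\rho\in Tr(t)$. This set is non-empty: it contains a prefix of the execution given by Lemma 4.

Choose $\psi\in\Psi$ of maximal progress. Let it end in $s'$, and let $t\overset{\rho}{\Rightarrow}t'$. Then $(s',t')$ is reachable in $V_k^{\mathtt p}\|T$. Suppose that it reaches a successful state $t''$ of $T$ along a $k$-execution $\psi'$.

Participant $\mathtt p$ does not lag in $\psi$. If a lagging participant acted in $\psi'$, the execution given by Lemma 3 would therefore lie in $\Psi$ and have greater progress. So none does, and $\psi\psi'$ is compatible with $\phi$. By Lemma 2, there is an $n$-execution from $s$ in which $\mathtt p$ has history $\rho\,\pi_{\mathtt p}(\psi')$. This word takes $t$ to $t''$, a contradiction. Thus $V_k^{\mathtt p}$ does not pass $T$.

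**(2)⇒(3).** Given $(\sigma,X)$, consider the test consisting of a path labelled $\sigma$, followed by one transition to a fresh state for each action of $X$. Make every state successful except the end of the path. A view fails this test exactly when $(\sigma,X)$ is one of its failures.

**(3)⇒(1).** Suppose that $k$-exhaustivity fails for a send $\ell$ of $\mathtt p$, at a configuration reached with history $\sigma$. Then $(\sigma,\{\ell\})$ is a failure of $V_k^{\mathtt p}$. Take $n>\max(k,|\sigma|)$. After history $\sigma$, participant $\mathtt p$ is always in the same local state and has sent fewer than $n$ messages. So $\ell$ is $n$-enabled, and $(\sigma,\{\ell\})$ is not a failure of $V_n^{\mathtt p}$. ∎

## B Proofs for Section 4 (undecidability)

In $S_I$, a send can be blocked only on $\mathtt{pr}$ or $\mathtt{qr}$. Indeed, a source consumes each $\mathit{go}$ before it pauses again, and each remaining channel carries at most one message in total. Moreover, from any configuration, $\mathtt r$ can be made to start using only actions of $\mathtt o$ and $\mathtt r$.

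**Lemma 5.** *Let $s\in RS_n$ be such that $\mathtt r$ has started and the source $\mathtt x$ is not closed. There is an $n$-execution from $s$ after which $\mathtt{xr}$ is empty, and $\mathtt x$ is in its main state or can receive $\mathit{go}$. It uses only reads by $\mathtt r$ from the sources, sends of $\mathit{go}$, and sends of letters and receives of $\mathit{go}$ by the other source $\mathtt y$.*

*Proof.* Let $\mathtt r$ run. Whenever it waits on an empty $\mathtt{yr}$, the marker of $\mathtt y$ has been neither read nor enqueued. So $\mathtt y$ can send a letter, after receiving $\mathit{go}$ if necessary. Each $g_j(a)$ is finite and non-empty, so $\mathtt r$ returns to $\mathtt{xr}$ after finitely many steps. It therefore empties $\mathtt{xr}$. If the last message read was $\mathit{pause}$, let it also reply. ∎

Call $n$ *small* if $I$ has no solution of size less than $n$. The bound 1 is always small. For an $n$-execution $\phi$, define its *abstraction* $\alpha(\phi)$ to consist of the following data.

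- **(a)** The histories of $\mathtt o$ and $\mathtt l$; which sources have sent $\mathit{done}$; whether $\mathtt r$ has received the request; whether it has started, and with which $j$; and its verdict, if sent.
- **(b)** The *status* of each source. It is *closed* if it has sent a marker. Otherwise it is *blocked* if $\mathtt r$ has not started and the source has paused or filled its channel. In all other cases it is *open*.
- **(c)** The *outcome*. This is $\bot$ if $\mathtt p$ is not closed, or if $\mathtt p$ has sent $\#$ and $\mathtt q$ is not closed. Otherwise $J$ is already determined. The outcome is then $J$ if $\mathtt r$ has not started, and the truth value of $j\in J$ if it has.

If $n$ is small, the outcome is never $\{1,2\}$. That outcome would require $\mathtt{qr}$ to hold $g_1(u)\#$ for a solution $u$, and hence $|g_1(u)|<n$.

**Lemma 6.** *Let $n$ and $n'$ be small. Let $\phi\ell$ be an $n$-execution and $\phi'$ an $n'$-execution with $\alpha(\phi)=\alpha(\phi')$. Then one of the following holds.*

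1. *$\ell$ is not an action of $\mathtt o$, and $\alpha(\phi\ell)=\alpha(\phi)$.*
2. *There is an $n'$-execution $\phi'\chi\ell'$ such that $\pi_{\mathtt o}(\chi)=\epsilon$, $\pi_{\mathtt o}(\ell')=\pi_{\mathtt o}(\ell)$, $\alpha(\phi'\chi)=\alpha(\phi')$ and $\alpha(\phi'\chi\ell')=\alpha(\phi\ell)$.*

*Proof.* We consider each kind of action $\ell$.

*A read by $\mathtt r$ from a source, or a send or receive of $\mathit{go}$.* These occur after the start and leave $\alpha$ unchanged.

*A letter or a pause sent by $\mathtt x$.* This changes $\alpha$ only if it turns $\mathtt x$ from open to blocked. In that case, after $\phi'$, the checker has not started and $\mathtt x$ is open. So $\mathtt x$ is in its main state and its channel has room. Take $\chi=\epsilon$ and $\ell'=\mathtt{xr}!\mathit{pause}$.

*A marker sent by $\mathtt x$.* Then $\mathtt x$ is open after $\phi$, hence also after $\phi'$. If $\mathtt r$ has not started, take $\chi=\epsilon$. Otherwise take the execution of Lemma 5, followed by $\mathtt x$ receiving $\mathit{go}$ if necessary. In both cases $\alpha$ is unchanged and $\mathtt x$ can now send any marker.

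Suppose that $\ell$ leaves the outcome unchanged. There are three ways in which this can happen:

- $\ell=\mathtt{pr}!\#$ and $\mathtt q$ is not closed;
- $\mathtt x=\mathtt q$ and $\mathtt p$ is not closed;
- $\mathtt x=\mathtt q$ and the outcome is already determined, by an override of $\mathtt p$.

Each condition can be read off $\alpha(\phi)$ and $\ell$, so $\ell'=\ell$ has the same effect after $\phi'\chi$.

Suppose instead that $\ell$ determines the outcome. Then $\mathtt x=\mathtt p$, or $\mathtt x=\mathtt q$ and $\mathtt p$ has sent $\#$. The same holds after $\phi'\chi$, so an override sent by $\mathtt x$ determines the outcome there too. The required outcome is not $\{1,2\}$, since $n$ is small. Send $e_i$ for outcome $\{i\}$, send $e_j$ for outcome *true*, and send $e_0$ for outcome $\emptyset$ or *false*.

*The verdict.* Both sources are closed, and $j$ and the truth value of $j\in J$ are the same after $\phi$ and $\phi'$. Let $\chi$ consist of the checker's remaining reads, and take $\ell'=\ell$.

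*Any other action.* These are the actions of $\mathtt o$ and $\mathtt l$, the sends of $\mathit{done}$, the receipt of the request, and the start. Whether they are enabled depends only on (a) and (b). Their effect on $\alpha$ depends only on $\alpha$. In particular, the start turns blocked sources into open ones and replaces an outcome $J$ by the truth value of $j\in J$. Take $\chi=\epsilon$ and $\ell'=\ell$. ∎

**Proof of Theorem 2.** The system is directed by construction. If a source in its main state has a full channel, we can start $\mathtt r$ and apply Lemma 5, without moving that source. So $S_I$ is $n$-exhaustive for every finite $n$.

From any $s\in RS_n$, we can start $\mathtt r$, close each source in turn using Lemma 5, let $\mathtt r$ finish, and deliver the remaining messages. This $n$-execution ends with all automata final and all channels empty. Taking $n=1$ gives 1-safety, and taking $n=\infty$ gives terminability.

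**(1)** Relate the end of an $n$-execution to the end of a 1-execution whenever the two executions have the same abstraction. By Lemma 6, applied in both directions, this is a branching bisimulation. It relates the initial configurations.

**(2)** Let $u$ be a solution of size less than $n$. As $|u|\le|g_1(u)|$, the sources can enqueue $u\#$ and $g_1(u)\#$ before anyone else moves. Call the resulting configuration $s^*$. From $s^*$, we have $J=\{1,2\}$.

For impossible futures, let
$$X=\{\mathtt{or}!j\cdot\mathtt{po}?\mathit{done}\cdot\mathtt{qo}?\mathit{done}\cdot\mathtt{ro}?\mathit{no} : j=1,2\}.$$
The configuration $s^*$ shows that $(\epsilon,X)$ is an impossible future of $V_n^{\mathtt o}$.

Now take any $s\in RS_1$ reached without an action of $\mathtt o$. The checker has not started, so a closed source has sent only its marker to $\mathtt r$. Consider the continuations in which every source not yet closed ends with $e_0$. They all give the same $J$, and $J\ne\{1,2\}$. Requesting some $j\notin J$ and running to the end produces a trace in $X$. So $(\epsilon,X)$ is not an impossible future of $V_1^{\mathtt o}$.

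For readiness and simulation, let $\sigma=\mathtt{or}!\mathit{any}\cdot\mathtt{po}?\mathit{done}\cdot\mathtt{qo}?\mathit{done}$. From $s^*$, the trace $\sigma$ can be performed without moving $\mathtt r$. This reaches a state whose set $In$ is $\{\mathtt{ro}?\mathit{yes}_1,\mathtt{ro}?\mathit{yes}_2\}$.

No state of $V_1^{\mathtt o}$ reached by $\sigma$ offers both of these actions. Both sources are closed in such a state. If $\mathtt r$ has started, only one verdict is possible. If it has not, then $J\neq\{1,2\}$ because 1 is small. Hence the ready pairs differ, and $V_1^{\mathtt o}$ does not simulate $V_n^{\mathtt o}$.

**(3)** By Lemma 5, each transition from the current state of a source can be enabled by the other participants. So the view of a source is weakly bisimilar to its own automaton, for every $n$.

Until $\mathtt l$ moves, classify configurations by the set of values of $j$ still possible. From the class $\{1,2\}$, both other classes can be reached silently. Thus $V_n^{\mathtt l}\approx\tau.\mathtt{rl}?1+\tau.\mathtt{rl}?2$ for every $n$.

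The sends of $\mathtt r$ are never blocked. When $\mathtt r$ waits on an empty channel, the sender can supply any message that $\mathtt r$ accepts there. Hence, starting with its three incoming channels empty, $\mathtt r$ can take any transition of $M_{\mathtt r}$ and leave them empty again. So $V_n^{\mathtt r}$ simulates $M_{\mathtt r}$, and the converse is immediate.

For readiness, $In(s)$ consists of all transitions from the local state of $\mathtt r$, unless $\mathtt r$ is waiting on a non-empty channel. In that case it is a singleton. By the previous paragraph, the full set occurs after every trace of $M_{\mathtt r}$. If the state reached is receiving, each singleton occurs too, after one further send. So the ready pairs do not depend on $n$. ∎

**Proof of Corollary 1.** By Theorem 2, each property in the statement holds of $S_I$ exactly when $I$ has no solution. If $I$ has a solution, the least distinguishing bound is one more than the least size of a solution. A computable bound on it would therefore decide Post's problem. ∎

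## C Proofs for Section 5 (bisimilarity)

**Proof of Theorem 3.** Failures are impossible futures, so $S$ is $k$-exhaustive by Theorem 1. Let $s$ be reachable, with content $w$ on a channel $\mathtt{qp}$. Choose a finite $n\ge k$ and an $n$-execution reaching $s$, in which $\mathtt p$ has history $\sigma$.

The word $\sigma$, paired with the complement of $Tr(s)$, is an impossible future of $V_n^{\mathtt p}$, hence of $V_k^{\mathtt p}$. So some $s'\in RS_k$, reached with history $\sigma$, has all its traces in $V_k^{\mathtt p}$ among those of $s$ in $V_n^{\mathtt p}$.

By terminability and Lemma 4, some $k$-execution from $s'$ makes all automata final. A shortest one has length less than $|RS_k|$. Let $\rho$ be the history of $\mathtt p$ in it. Then $s\overset{\rho}{\Rightarrow}s''$ in $V_n^{\mathtt p}$ for some $s''$, and $\mathtt p$ is final in $s''$ by determinism. Terminability at $s''$ forces $\mathtt{qp}$ to be empty there. Thus $|w|\le|\rho|<|RS_k|$.

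For the last assertion, weak bisimilarity implies impossible futures equivalence, which gives one direction. Conversely, a finite-state system has $TS_n=TS_\infty$ for all large $n$. ∎

In the next two lemmas, $S$ is $k$-OBI, IBI and $k$-exhaustive.

**Lemma 7.** *Let $n\ge k$ be finite and $s\in RS_n$. If an execution $\phi$ from $s$ ends with at most $n$ messages in each channel, then some $n$-execution from $s$ has the same histories as $\phi$.*

*Proof.* Let $\chi$ be an $n$-execution reaching $s$. Apply Lemma 4 to $\chi\phi$, and then Lemma 2 to $\chi$ and the resulting $k$-execution. This gives an $n$-execution $\chi\chi'$ with $\chi\phi\sqsubseteq\chi\chi'$. Delete from $\chi'$ the actions that go beyond the histories of $\phi$.

We check on each channel that the $i$-th receive is still preceded by the $i$-th send, and the $(i+n)$-th send by the $i$-th receive. Both orderings hold in $\chi\chi'$, so it suffices that the earlier action survives whenever the later one does. In the first case this holds because $\chi\phi$ is an execution. In the second it holds because $\chi\phi$ ends with at most $n$ messages in the channel. ∎

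For $\lambda$ either $\epsilon$ or an action of $\mathtt p$, let $R_\lambda^{\mathtt p}$ be the relation $\overset{\lambda}{\Rightarrow}$ of $V_\infty^{\mathtt p}$.

**Lemma 8.** *For each choice of local states for $s$ and $t$, one can compute a multitape finite automaton accepting the tuples of channel contents of the pairs $(s,t)\in R_\lambda^{\mathtt p}$.*

*Proof.* By Lemmas 2 and 4, these pairs are exactly the ends of executions $\phi_1\sqsubseteq\phi_2$ such that $\pi_{\mathtt p}(\phi_2)=\pi_{\mathtt p}(\phi_1)\lambda$ and $\phi_2\sqsubseteq\psi$ for some $k$-execution $\psi$.

Colour an action of $\psi$ with 0 if it lies in $\phi_1$, with 1 if it lies in $\phi_2$ only, and with 2 otherwise. Colours never decrease along a history, or from a send to its matching receive. Conversely, for any colouring with this property, the actions of colour at most $i$ form an execution, for each $i$.

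The automaton guesses such a coloured path of $TS_k$. At each send, it also guesses the colour of the matching receive, using 2 if there is none. It stores this guess with the message and checks it later, which needs finite memory as $\psi$ is $k$-bounded. It also checks the local states at the two cuts, and that the actions of $\mathtt p$ of colour 1 spell $\lambda$.

A message is written on its channel's tape for $s$ if its send has colour 0 and its guess is positive. It is written on the tape for $t$ if its send has colour at most 1 and its guess is 2. ∎

**Proof of Theorem 4.** First check $k$-exhaustivity on the finite system $TS_k$. If it fails, the answer is negative by Theorem 1.

*Channel contents.* For $t\in RS_k$ and a channel $c$, let $L(t,c)$ be the set of words received on $c$ along $k$-executions from $t$. It is a prefix-closed regular language. Let $P(t,c)$ consist of its words that are prefix-comparable with all its words.

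The set $P(t,c)$ is obtained by following a deterministic automaton for $L(t,c)$ for as long as exactly one letter extends the current word. So it is the set of prefixes of a computable finite or ultimately periodic word. Therefore
$$W=\bigcup_{t,c}P(t,c)\,\Sigma^{\le k}$$
is, effectively, a finite union of languages of the form $xy^*z$.

We claim that if $S$ is locally bound-agnostic for $k$, every reachable channel content lies in $W$. Let $s$ be reachable with content $w$ on $c=\mathtt{qp}$, and let $w'$ be the prefix of $w$ of length $\max(0,|w|-k)$. By Lemmas 2 and 4, some execution from $s$ ends in $RS_k$, and so receives at least $w'$ on $c$.

Choose a finite $n\ge k$ for which $s\in RS_n$ and this execution is an $n$-execution. The state $s$ of $V_n^{\mathtt p}$ is weakly bisimilar to some state $t$ of $V_k^{\mathtt p}$, so the two have the same traces. Hence $w'\in L(t,c)$, and every word of $L(t,c)$ is comparable with $w$, thus with $w'$. So $w'\in P(t,c)$ and $w\in W$, proving the claim.

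By Lemma 8, the reachable contents of each channel form a computable regular language. We test whether they all lie in $W$, and answer negatively if not.

*Arithmetic encoding.* Otherwise, code each content $xy^mz$ by the index of its language and the number $m$. Codes need not be unique. On each tape, compose the automaton of Lemma 8 with a transducer that maps $xy^mz$ to $m$ in unary. By Parikh's theorem [12], each $R_\lambda^{\mathtt p}$ is then effectively Presburger-definable on codes. So is $RS_\infty$, which is the domain of $R_\epsilon^{\mathtt p}$.

By Lemma 7, for $n\ge k$, the set $RS_n$ consists of the reachable configurations whose channels hold at most $n$ messages. By the same lemma, $\overset{\lambda}{\Rightarrow}$ in $V_n^{\mathtt p}$ is the restriction of $R^{\mathtt p}_\lambda$ to $RS_n$. Both are thus defined by Presburger formulas with $n$ as a free variable.

*Bisimilarity.* Let $\approx_0$ relate all states. Let $s\approx_{i+1}t$ if every step $\overset{\lambda}{\Rightarrow}$ of either state is matched by such a step of the other, with the targets related by $\approx_i$. These relations form a decreasing chain of equivalences. With $N=|RS_k|$, the relations $\approx_{N-1}$ and $\approx_N$ coincide on $V_k^{\mathtt p}$.

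Following [8], $V_n^{\mathtt p}\approx V_k^{\mathtt p}$ holds if and only if the initial states are related by $\approx_N$ and every state of $V_n^{\mathtt p}$ is related by $\approx_N$ to some state of $V_k^{\mathtt p}$. Necessity is clear. For sufficiency, let $s\approx_N t$, and let matching steps lead to $s'\approx_{N-1}t'$. Choose a state $t''$ of $V_k^{\mathtt p}$ with $s'\approx_N t''$. Then $t'\approx_{N-1}t''$, so $t'\approx_N t''$ and $s'\approx_N t'$. Hence $\approx_N$ is a weak bisimulation between the two views.

By induction on $i$, for each state $t$ of $V_k^{\mathtt p}$, the condition $s\approx_i t$ is a computable Presburger formula in $n$ and the code of $s$. The statement that the criterion holds for all $\mathtt p$ and all $n\ge k$ is therefore a sentence of Presburger arithmetic, which is decidable. ∎
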